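# A Short Convergence Proof for Policy Optimization in Robust Average Cost MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the two convergence guarantees of Sun, He, Miao and Zou for robust policy mirror descent in ergodic robust average cost Markov decision processes (MDPs). We first obtain a two-sided comparison of policies by averaging the Bellman equation. The linear rate with increasing step size follows in a few lines. We then show, by completing a square, that one iteration does as well as any policy, up to a multiple of the squared distance of that policy from the current iterate. Comparing with a conservative greedy policy gives the $\mathcal O(1/\epsilon)$ iteration complexity with constant step size. No sub-gradient, Polyak-Łojasiewicz (PL) lemma or gradient mapping is needed. The resulting bound holds for every constant step size, and it improves on the original bound at the original step size.

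## 1 Introduction

A policy that is optimal for one Markov decision process (MDP) can perform badly when the transition kernel changes. Robust MDPs [5, 12] address this by minimizing the largest cost over a set of kernels. For systems that run indefinitely, the natural objective is the worst-case average cost [17].

For this objective, Sun, He, Miao and Zou [15] proposed robust policy mirror descent. Their main result has two parts. With geometrically increasing step size, the optimality gap decays linearly [15, Theorem 4.6]. With constant step size $1/L_\pi$, the gap after $k$ iterations is at most the larger of $32SC_{PL}^2L_\pi/k$ and $2^{-k/2}$ times the initial gap [15, Theorem 4.7]. Here $S$ is the number of states, $C_{PL}$ is a distribution mismatch coefficient and $L_\pi$ is a Lipschitz constant.

The second part is the harder one. The worst-case kernel changes from one iteration to the next, so the telescoping argument used for non-robust MDPs fails. The proof in [15] instead adapts the analysis of projected gradient descent to a non-smooth objective. In this paper, we prove both parts by comparing policies directly.

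### 1.1 Main Contributions

**We give a new and shorter proof for constant step size.** The proof in [15] computes a Fréchet sub-gradient, establishes a PL condition, and bounds a gradient mapping from both sides. It then solves an implicit recursion by counting slow and fast iterations. We replace these steps by one completed square (Lemma 4.6), one explicit comparison policy and a one-line induction. The constant $32$ becomes $18$, the geometric term disappears, and any constant step size is allowed. The new argument also avoids inequality (48) of [15], which does not hold in general (Appendix G).

**We obtain both rates from one comparison lemma.** Lemma 4.1 replaces both the robust lower bound in [15] and the performance difference lemma quoted there. For increasing step size, the remaining argument is the known one [9, 15, 18], condensed into a single potential inequality.

**We prove every lemma that we use.** This includes the Lipschitz property of the robust relative action value function, for which [15] cites a non-robust result.

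### 1.2 Related Works

**Policy-based approaches for non-robust MDPs.** Policy mirror descent is usually analyzed with the performance difference lemma [3, 6] and the three-point inequality [4]. See [18] for discounted cost and [1, 8] for average cost. For constant step size, these proofs telescope a divergence weighted by one fixed distribution, which is unavailable in the robust setting. The gradient mapping argument adapted in [15] appears in [7, 18]. In [10], arbitrary constant step sizes are handled through a state-wise improvement bound, and Remark 4.8 is in the same spirit.

**Conservative updates.** Our comparison policy is the conservative policy iteration step of Kakade and Langford [6]. It is a Frank-Wolfe step [2], and its $\mathcal O(1/k)$ rate for non-robust MDPs under gradient dominance is shown in [14]. Our final induction is the usual Frank-Wolfe one. The idea of bounding the next objective value by that of an arbitrary point plus a quadratic penalty, and then restricting the point to a segment, comes from convex optimization [11]. What we add is that such a bound holds for the non-convex and non-smooth robust average cost.

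**Robust MDPs.** Robust policy mirror descent was introduced for discounted cost in [9], where the $\mathcal O(1/\epsilon)$ complexity with constant step size needs a large step. For average cost, [19] extends the linear rate of [15] to estimated value functions, and [16] studies a projected gradient method beyond rectangular uncertainty sets. Lipschitz continuity of relative value functions is studied in [7] for one kernel, and in [13] for robust models through a semi-norm contraction. We know of no proof of the constant step size bound for this algorithm other than the argument in [15].

## 2 Preliminaries and Problem Formulation

In this section, we fix notation and recall the model of [15].

### 2.1 Average Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A$ actions, and let $r:\mathcal S\times\mathcal A\to[0,1]$ be the cost. Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$ be the set of stationary randomized policies, where $\Delta(\cdot)$ is the probability simplex. For functions $f,h$ on $\mathcal S\times\mathcal A$, including policies, write
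$$\langle f,h\rangle_s=\sum_a f(s,a)h(s,a),\qquad \|f\|_s^2=\langle f,f\rangle_s,\qquad \|f\|^2=\sum_s\|f\|_s^2 .$$
Any two policies satisfy $\|\pi-\mu\|_s^2\le2$ and $\|\pi-\mu\|^2\le 2S$. We write $\mathbb E_d$ for the expectation over $s\sim d$.

A policy $\pi$ and a kernel $\mathsf P=(\mathsf P_s^a)$ induce the cost $r^\pi(s)=\langle r,\pi\rangle_s$ and the transition matrix $T^\pi_{\mathsf P}(s,s')=\sum_a\pi(a|s)\mathsf P^a_{s,s'}$. If this matrix is irreducible, it has a unique stationary distribution $d^\pi_{\mathsf P}$, which is positive and depends continuously on $(\pi,\mathsf P)$. The average cost is then $g^\pi_{\mathsf P}=\mathbb E_{d^\pi_{\mathsf P}}[r^\pi]$.

### 2.2 Robust Average Cost MDPs

The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty and compact. The following assumption of [15] is in force throughout.

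**Assumption 2.1.** Every matrix $T^\pi_{\mathsf P}$ with $\pi\in\Pi$ and $\mathsf P\in\mathcal P$ is ergodic, that is, irreducible and aperiodic.

Define the robust average cost and its optimal value by
$$g^\pi=\max_{\mathsf P\in\mathcal P}g^\pi_{\mathsf P},\qquad g^*=\min_{\pi\in\Pi}g^\pi, \tag{1}$$
and fix a minimizer $\pi^*$. The robust relative value functions, normalized by $V^\pi\perp\mathbf 1$, solve the robust Bellman equation¹ [17]
$$Q^\pi(s,a)=r(s,a)-g^\pi+\max_{q\in\mathcal P_s^a}q^\top V^\pi,\qquad V^\pi(s)=\langle Q^\pi,\pi\rangle_s. \tag{2}$$
For each $\pi$, fix a kernel $\mathsf P_\pi\in\mathcal P$ that attains all the maxima in (2). We call it the worst-case kernel of $\pi$.

¹ For completeness, a solution exists for the following reason. Let $\mathsf P$ attain the maximum in (1). The range of $I-T^\pi_{\mathsf P}$ consists of the vectors of mean zero under $d^\pi_{\mathsf P}$, so some $V\perp\mathbf 1$ solves $V-T^\pi_{\mathsf P}V=r^\pi-g^\pi\mathbf 1$. Let $\mathsf P'$ maximize $q^\top V$ in every row. The vector $(T^\pi_{\mathsf P'}-T^\pi_{\mathsf P})V$ is nonnegative and has mean $g^\pi_{\mathsf P'}-g^\pi\le0$ under $d^\pi_{\mathsf P'}>0$. It therefore vanishes, which gives (2).

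## 3 Robust Policy Mirror Descent

We study the algorithm of [15], whose divergence is the squared Euclidean distance.

**Algorithm 1** (Robust policy mirror descent). Given $\pi_0\in\Pi$ and step sizes $\eta_k>0$, for $k=0,1,\dots$ and each $s\in\mathcal S$ set
$$\pi_{k+1}(\cdot|s)=\arg\min_{p\in\Delta(\mathcal A)}\Big\{\eta_k\langle Q^{\pi_k}(s,\cdot),p\rangle+\|p-\pi_k(\cdot|s)\|^2\Big\}. \tag{3}$$

We denote the optimality gap by $\delta_k=g^{\pi_k}-g^*$.

## 4 Theoretical Results

We first define the constants and state three elementary lemmas. All proofs are in the appendix. Let
$$C_{PL}=\sup_{\pi,s}\frac{d^{\pi^*}_{\mathsf P_\pi}(s)}{d^{\pi}_{\mathsf P_\pi}(s)}\ \ge 1, \tag{4}$$
and let $M$ be any constant such that, entrywise,
$$d^{\pi^*}_{\mathsf P_\pi}\le M\,d^{\mu}_{\mathsf P_\mu}\quad\text{and}\quad d^{\pi^*}_{\mathsf P_\pi}\le M\,d^{\pi^*}_{\mathsf P_\mu}\qquad\text{for all }\pi,\mu\in\Pi. \tag{5}$$
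One choice is $M=\sup_{\pi,\mathsf P,\mathsf P'}\|d^{\pi^*}_{\mathsf P}/d^\pi_{\mathsf P'}\|_\infty$. Both suprema are finite by compactness.

The first lemma compares two policies from both sides. Its two halves correspond to Lemma 4.1 and inequality (27) of [15].

**Lemma 4.1.** *For all $\pi,\mu\in\Pi$,*
$$\mathbb E_{d^\mu_{\mathsf P_\mu}}\langle Q^\pi,\pi-\mu\rangle_s\ \le\ g^\pi-g^\mu\ \le\ \mathbb E_{d^\mu_{\mathsf P_\pi}}\langle Q^\pi,\pi-\mu\rangle_s. \tag{6}$$

The second lemma is the three-point inequality [4].

**Lemma 4.2.** *For all $\mu\in\Pi$ and $s\in\mathcal S$,*
$$\eta_k\langle Q^{\pi_k},\pi_{k+1}-\mu\rangle_s\le\|\mu-\pi_k\|_s^2-\|\mu-\pi_{k+1}\|_s^2. \tag{7}$$

The third lemma shows that the Lipschitz constant in the constant step size bound is finite.

**Lemma 4.3.** *There is a constant $L_\pi>0$, independent of the policies, such that for all $\pi,\mu\in\Pi$, $s\in\mathcal S$ and $p,q\in\Delta(\mathcal A)$,*
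$$\langle Q^\pi(s,\cdot)-Q^\mu(s,\cdot),\,p-q\rangle\le L_\pi\|\pi-\mu\|\,\|p-q\|. \tag{8}$$

From now on, $L_\pi$ is any positive constant that satisfies (8).

**Remark 4.4.** The statements in [15] leave some room for interpretation, so we take each constant from the proof that uses it.

- The constant (4) is the one in [15, (28)].
- The inequalities (5) are the two properties of $M$ used in [15, (34) and (39)], and the weight in (9) below is that of [15, (40)]. Appendix G shows that one cannot instead use the worst-case kernel of $\pi^*$ throughout.
- In [15, Appendices A and G], $L_\pi$ is used as a Euclidean Lipschitz constant of $Q^\pi(s,\cdot)$. Every such constant satisfies (8) by the Cauchy-Schwarz inequality. If only $\|V^\pi-V^\mu\|_\infty\le L\|\pi-\mu\|$ is known, then (8) holds with $L_\pi=\sqrt A\,L$.

### 4.1 Increasing Step Size

Lemmas 4.1 and 4.2 give the linear rate of [15, Theorem 4.6], with the same step size rule and the same bound.

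**Theorem 4.5.** *Under Assumption 2.1, let $M>1$ and $\eta_k\ge\eta_{k-1}(1-\frac1M)^{-1}M$ for all $k\ge1$. Then, for all $k\ge1$,*
$$g^{\pi_k}-g^*\le\Big(1-\frac1M\Big)^k(g^{\pi_0}-g^*)+\Big(1-\frac1M\Big)^{k-1}\frac1{M\eta_0}\,\mathbb E_{d^{\pi^*}_{\mathsf P_{\pi_0}}}\|\pi^*-\pi_0\|_s^2. \tag{9}$$

### 4.2 Constant Step Size

The key observation is that one iteration does almost as well as any policy near the current one.

**Lemma 4.6.** *If $\eta_k=\eta$, then for every $\mu\in\Pi$,*
$$g^{\pi_{k+1}}\le g^\mu+\Big(\frac1\eta+\frac{\eta L_\pi^2}4\Big)\|\mu-\pi_k\|^2. \tag{10}$$

The proof applies Lemma 4.1 with the action value function of $\mu$, rather than that of an iterate. The integrand then has the same upper bound at every state, so the worst-case kernel of $\pi_{k+1}$ plays no role. The Lipschitz property is needed only between $\pi_k$ and $\mu$, whose distance we are free to choose.

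Taking $\mu$ on the segment from $\pi_k$ to its greedy policy gives the following theorem.

**Theorem 4.7.** *Under Assumption 2.1, let $\eta_k=\eta>0$ for all $k$. Then, for all $k\ge1$,*
$$g^{\pi_k}-g^*\le\frac{2SC_{PL}^2(2+\eta L_\pi)^2}{\eta k}. \tag{11}$$
*In particular, for $\eta=1/L_\pi$ and $\omega=(2\sqrt{2S}\,C_{PL})^{-2}$,*
$$g^{\pi_k}-g^*\le\frac{18SC_{PL}^2L_\pi}{k}\le\max\Big\{\frac{4L_\pi}{\omega k},\ \Big(\frac{\sqrt2}2\Big)^k(g^{\pi_0}-g^*)\Big\}. \tag{12}$$

The last expression is the bound of [15, Theorem 4.7]. The optimality conditions written in [15] correspond to the divergence $\frac12\|\cdot\|^2$, which amounts to doubling the step size in (3). Under that convention, (9) still holds, and (12) holds with $16$ in place of $18$.

**Remark 4.8.** If $M$ is allowed in place of $C_{PL}$, then Lemmas 4.3 and 4.6 are not needed. Changing one line in the proof of Theorem 4.5 gives, for every constant step size $\eta$,
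$$g^{\pi_k}-g^*\le\frac{2M\max\{g^{\pi_0}-g^*,\,4/\eta\}}{k+2M}.$$
The details are at the end of Appendix F.

## 5 Conclusion

In this paper, we derived both convergence rates of robust policy mirror descent from a two-sided comparison of policies and the three-point inequality. For constant step size, comparing one iteration with a conservative greedy policy replaces the sub-gradient analysis and gives a stronger bound. Lemma 4.6 uses the Euclidean geometry, and it would be of interest to find a counterpart for the Kullback-Leibler divergence.

## A Proof of Lemma 4.1

By (2), for every $\mathsf P\in\mathcal P$ and every state $s$,
$$\langle Q^\pi,\pi-\mu\rangle_s\le g^\pi-r^\mu(s)+(V^\pi-T^\mu_{\mathsf P}V^\pi)(s), \tag{13}$$
with equality if $\mathsf P=\mathsf P_\pi$. By stationarity, the right side has mean $g^\pi-g^\mu_{\mathsf P}$ under $d^\mu_{\mathsf P}$.

The case $\mu=\pi$, $\mathsf P=\mathsf P_\pi$ shows that $g^\pi_{\mathsf P_\pi}=g^\pi$ for every policy. Hence $\mathsf P=\mathsf P_\mu$ gives the left inequality of (6). The choice $\mathsf P=\mathsf P_\pi$ gives the right one, because $g^\mu_{\mathsf P_\pi}\le g^\mu$. ∎

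## B Proof of Lemma 4.2

Let $F$ be the objective in (3) and let $p^+$ be its minimizer. For $p\in\Delta(\mathcal A)$, first-order optimality gives
$$F(p)-F(p^+)=\langle\nabla F(p^+),p-p^+\rangle+\|p-p^+\|^2\ge\|p-p^+\|^2.$$
Take $p=\mu(\cdot|s)$ and drop the nonnegative term $\|\pi_{k+1}-\pi_k\|_s^2$ from $F(p^+)$. ∎

## C Proof of Lemma 4.3

A nonzero vector $W\perp\mathbf 1$ is not constant. By irreducibility, the chain can move from some minimizer of $W$ to a state where $W$ is larger, so $\max_s(T^\pi_{\mathsf P}W-W)(s)>0$. This maximum is continuous in $(\pi,\mathsf P,W)$ and positively homogeneous in $W$. By compactness, there is a constant $H>0$ such that
$$\|W\|_\infty\le H\max_s\,(T^\pi_{\mathsf P}W-W)(s)\qquad\text{for all }\pi\in\Pi,\ \mathsf P\in\mathcal P,\ W\perp\mathbf 1. \tag{14}$$

We have $T^\pi_{\mathsf P_\pi}V^\pi-V^\pi=g^\pi\mathbf 1-r^\pi\le\mathbf 1$, so (14) gives $\|V^\pi\|_\infty\le H$. Thus $|Q^\pi(s,a)|\le H+1$, and at every state
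$$|\langle Q^\pi,\pi-\mu\rangle_s|\le\xi:=\sqrt A\,(H+1)\|\pi-\mu\|.$$

Now let $W=V^\pi-V^\mu$. Combine (13) for $\mathsf P=\mathsf P_\mu$ with $T^\mu_{\mathsf P_\mu}V^\mu-V^\mu=g^\mu\mathbf 1-r^\mu$, and then use (6):
$$(T^\mu_{\mathsf P_\mu}W-W)(s)\le g^\pi-g^\mu-\langle Q^\pi,\pi-\mu\rangle_s\le2\xi.$$
By (14), $\|W\|_\infty\le2H\xi$. (For $\mu=\pi$, this also shows that the normalized solution of (2) is unique.)

By (2), every entry of $Q^\pi-Q^\mu$ is within $\|W\|_\infty$ of the constant $g^\mu-g^\pi$. Since $p-q$ is orthogonal to constants, (8) holds with $L_\pi=2AH(H+1)$. ∎

## D Proof of Theorem 4.5

Write $d_k^*=d^{\pi^*}_{\mathsf P_{\pi_k}}$, $D_k(s)=\|\pi^*-\pi_k\|_s^2$ and $\rho=1-1/M$. Lemma 4.2 with $\mu=\pi_k$ gives $\langle Q^{\pi_k},\pi_k-\pi_{k+1}\rangle_s\ge0$. Hence the left inequality of (6) and the first inequality of (5) give
$$M(\delta_k-\delta_{k+1})\ge\mathbb E_{d_k^*}\langle Q^{\pi_k},\pi_k-\pi_{k+1}\rangle_s. \tag{15}$$

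Split $\pi_k-\pi_{k+1}=(\pi_k-\pi^*)+(\pi^*-\pi_{k+1})$. The first part contributes at least $\delta_k$, by the right inequality of (6). The second contributes at least $\mathbb E_{d_k^*}[D_{k+1}-D_k]/\eta_k$, by (7). Rearranging,
$$\delta_{k+1}+\frac{\mathbb E_{d_k^*}D_{k+1}}{M\eta_k}\le\rho\,\delta_k+\frac{\mathbb E_{d_k^*}D_k}{M\eta_k}=:\Psi_k. \tag{16}$$

Since $d_{k+1}^*\le Md_k^*$ and $\eta_{k+1}\ge M\eta_k/\rho$, the quantity $\Psi_{k+1}$ is at most $\rho$ times the left side of (16). Therefore $\Psi_{k+1}\le\rho\Psi_k$, and $\delta_k\le\Psi_{k-1}\le\rho^{k-1}\Psi_0$. This is (9). ∎

## E Proof of Lemma 4.6

Fix a state $s$, and let $u=\|\mu-\pi_k\|$ and $y=\|\pi_{k+1}-\mu\|_s$. Applying (8), then (7), and then maximizing over $y$, we get
$$\langle Q^\mu,\pi_{k+1}-\mu\rangle_s\le\langle Q^{\pi_k},\pi_{k+1}-\mu\rangle_s+L_\pi uy\le\frac{u^2-y^2}{\eta}+L_\pi uy\le\Big(\frac1\eta+\frac{\eta L_\pi^2}4\Big)u^2.$$
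By the left inequality of (6) for the pair $(\mu,\pi_{k+1})$, the difference $g^{\pi_{k+1}}-g^\mu$ is at most an average over $s$ of the leftmost expression. ∎

## F Proof of Theorem 4.7

Write $C=C_{PL}$ and $L=L_\pi$, and fix $t\in[0,1]$. Let $\nu\in\Pi$ minimize $\langle Q^{\pi_k},\nu\rangle_s$ at every state, and set
$$\mu=(1-t)\pi_k+t\nu,\qquad h(s)=\langle Q^{\pi_k},\pi_k-\nu\rangle_s\ge0.$$
Then $\|\mu-\pi_k\|^2\le2St^2$. By (8) and the choice of $\nu$,
$$\langle Q^\mu,\mu-\pi^*\rangle_s\le\langle Q^{\pi_k},\mu-\nu\rangle_s+2L\sqrt S\,t\le(1-t)h(s)+2LSt.$$

Apply the left inequality of (6) to the pair $(\pi_k,\mu)$. Apply the right one to the pair $(\mu,\pi^*)$, followed by (4). With $\bar h=\mathbb E_{d^\mu_{\mathsf P_\mu}}h$, we obtain
$$g^{\pi_k}-g^\mu\ge t\bar h\ge0,\qquad g^\mu-g^*\le(1-t)C\bar h+2LSt. \tag{17}$$
Since $t+(1-t)C\le C$, it follows that
$$t\delta_k=t(g^{\pi_k}-g^\mu)+t(g^\mu-g^*)\le C(g^{\pi_k}-g^\mu)+2LSt^2.$$
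As $C\ge1$, this gives $g^\mu-g^*\le(1-t/C)\delta_k+2LSt^2$. Lemma 4.6 now yields
$$\delta_{k+1}\le\Big(1-\frac tC\Big)\delta_k+Kt^2,\qquad K=2LS+2S\Big(\frac1\eta+\frac{\eta L^2}4\Big)=\frac{S(2+\eta L)^2}{2\eta}. \tag{18}$$

We show by induction that $\delta_k\le B/k$ with $B=4C^2K$, which is (11). Lemma 4.6 with $\mu=\pi^*$ gives $\delta_k\le K$ for every $k\ge1$, and this settles all $k\le4C^2$. If $k+1>4C^2$, then $k\ge2C\ge2$, so we may take $t=2C/k$ in (18):
$$\delta_{k+1}\le\Big(1-\frac2k\Big)\frac Bk+\frac B{k^2}=\frac{B(k-1)}{k^2}\le\frac B{k+1}. \tag{19}$$
Finally, (12) follows from (11) because $4L/\omega=32SC^2L$. ∎

*Proof of Remark 4.8.* In (15), split $\pi_k-\pi_{k+1}$ at $(1-t)\pi_k+t\pi^*$ instead of $\pi^*$. Then (6) and (7) give
$$M(\delta_k-\delta_{k+1})\ge t\delta_k-2t^2/\eta.$$
Let $n=k+2M$ and $B=2M\max\{\delta_0,4/\eta\}$. The bound $\delta_k\le B/n$ holds at $k=0$. With $t=2M/n$, the induction step is the computation (19) with $n$ in place of $k$. ∎

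## G Two Examples

These examples are not used in the proofs. They explain the two places where we depart from the text of [15].

**The state-wise estimate.** Inequality (48) of [15] bounds $\langle Q^{\pi_{k+1}},\pi_{k+1}-\hat\pi\rangle_s$, for any policy $\hat\pi$, by a multiple of $\|\pi_{k+1}-\pi_k\|_s$. However, $Q^\pi(s,\cdot)$ also depends on the policy at other states.

Take a single kernel, two states and two actions $a,b$. At state 1, both actions cost $\frac12$, and they lead to state 2 with probabilities $\frac14$ and $\frac34$. At state 2, they cost $1$ and $0$, and the next state is uniform. Then $V^\pi(2)-V^\pi(1)$ has the sign of $r^\pi(2)-\frac12$.

Start from the policy that always plays $a$. The cost $r^{\pi_k}(2)$ falls by $\eta/4$ per iteration until it reaches zero, and the policy at state 1 does not move while this cost is at least $\frac12$. At the first $k$ with $r^{\pi_{k+1}}(2)<\frac12$, we have $\|\pi_{k+1}-\pi_k\|_s=0$ at $s=1$. Yet $b$ is strictly better than $a$ there under $Q^{\pi_{k+1}}$, so the inequality fails.

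**The kernels in the linear rate.** Suppose that $d^{\pi^*}_{\mathsf P_{\pi^*}}$ were used both in the numerator of $M$ and as the weight in (9).

Take two states, and let every state-action pair lead to state 2 with an uncertain probability in $[\varepsilon,\frac12]$. State 1 costs $\frac12$, and the two actions at state 2 cost $0$ and $1$. Then $d^{\pi^*}_{\mathsf P_{\pi^*}}=(1-\varepsilon,\varepsilon)$, and this reading gives $M=2(1-\varepsilon)$.

Let $\pi_0$ differ from $\pi^*$ only by playing the costly action at state 2, and let $\eta_0=\sqrt\varepsilon$. As $\varepsilon\to0$, the gap $\delta_1$ tends to $\frac14$, while the bound would tend to $\frac18$. The bound is therefore false under this reading.
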